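\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\last}{\mathrm{last}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\drop}{\mathrm{drop}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}

\title{Darwiche--Pearl revisions believe the improbable in every small hidden
Markov model of bounded surprise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When is a belief revision right? A modest answer is: when what it believes is
probable, given how the world and the source of information behave. No revision
obeying success, vacuity and the second postulate of Darwiche and Pearl is
always right in this sense in a small hidden Markov model. The model is assumed
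not to change with time, and to keep the probability of every next report
bounded away from zero. With $n$ propositional variables and $2^b$ states,
every history has a continuation after which the revision believes something of
probability less than $700(b+1)^2/2^n$. Staying above one half therefore takes
exponentially many hidden variables. Nothing is assumed about epistemic states:
natural, restrained, lexicographic and Spohn's revisions are all covered. In
the other direction, lexicographic revision of a linear order can be kept
arbitrarily close to probability $k/2^n$ with $kn$ hidden variables, for every
$k\leq 2^n$. The other three postulates of Darwiche and Pearl are compatible
with probability one and only $n$ hidden variables.
\end{abstract}

\section{Introduction}

Nadia landed. Her suitcase did not.

On Monday, the airline wrote that the suitcase was in Oslo. On Tuesday, that it
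was in Lisbon. On Wednesday, in Madrid. On Thursday, a clerk told her that all
he could say was that it was somewhere in Scandinavia.

Where is the suitcase?

Belief revision has no doubt: it is in Oslo. The clerk contradicts Madrid and
Lisbon, so these two messages are discarded. He does not contradict Oslo, so
that message stands. Natural revision says so. Lexicographic revision says so.
So does every revision that obeys the postulates of Darwiche and
Pearl~\cite{DP97}.

Should Nadia bet on Oslo? That depends on how suitcases move, how scanners fail
and what clerks read on their screens. Under some account of these things, Oslo
is probable. Under another, it is no better than Stockholm.

Liberatore~\cite{Lib23} argues that this is the question to ask. A revision
mechanism should not be accepted or rejected on an example. What has to be
found is the circumstances in which it applies. He concludes that natural
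revision applies when the new information only concerns the current conditions,
and defines an uncontingent revision for information that concerns all of them.
The circumstances are described by stories and principles.

They can also be described by probabilities. A \emph{scenario} is a finite
hidden Markov model of the world and the source, with probabilities that do not
change with time. It has \emph{bounded surprise} if every report has at least
some fixed positive probability of coming next. This holds, for example, when
no state makes a report impossible. The size of a scenario is the number $b$ of
Boolean variables that encode its state.

A scenario that makes Oslo probable after these four messages is easy to write.
But a revision mechanism is meant for all sequences of messages. Which
scenarios keep its beliefs probable on all of them?

Among those of bounded surprise, only enormous ones.

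\begin{quote}
\em Let a revision on $n$ variables obey success, vacuity and the second
postulate of Darwiche and Pearl. In every scenario of size $b$ and bounded
surprise, every history can be continued so that the revision believes a
formula of probability less than
\[
\frac{700\,(b+1)^2}{2^n}.
\]
\end{quote}

Guessing a model blindly succeeds with probability $1/2^n$. A scenario of
polynomial size improves on this guarantee by a polynomial factor at most. To
guarantee one half, it needs more than $2^{n/2}/38-1$ variables. The number of
its states is then doubly exponential in $n$.

The result is not about a particular revision. The epistemic state may be an
order, a ranking function or the whole history. It need not be finite or
computable. Replacing natural revision with uncontingent revision does not
help, because the cause is something they share: the preservation of
conditionals.

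Section~\ref{prelim} introduces agents and scenarios. Section~\ref{price}
explains the bound and its proof. Section~\ref{ways} shows what is gained by
enlarging the scenario or by dropping assumptions. Section~\ref{context}
returns to the difference between natural and lexicographic revision.
Sections~\ref{related} and~\ref{conclusions} discuss earlier work and open
problems. The formal statements and all proofs are in the appendices:
definitions in Appendix~\ref{a-defs}, the two halves of the main argument in
Appendices~\ref{a-weights} and~\ref{a-cores}, the main theorems in
Appendix~\ref{a-main}, the constructions in Appendix~\ref{a-upper} and revision
by conditionals in Appendix~\ref{a-natural}.

\section{Preliminaries: agents and scenarios}
\label{prelim}

The language is propositional, with $n$ variables and $m=2^n$ models. A formula
is identified with its set of models. A \emph{report} is a consistent formula.
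An \emph{agent} receives a sequence of reports $\sigma$ and believes that the
true model is in a nonempty set $K(\sigma)$.

Three postulates are assumed.\footnote{Definition~\ref{agent}.}

\begin{description}
\item[success] The last report is believed.
\item[vacuity] An agent that believes a single model keeps believing it after a
report that it satisfies.
\item[C2] If $B$ contradicts $A$, the beliefs after $A$ and then $B$ are the
beliefs after $B$ alone.
\end{description}

The first two are part of the AGM postulates~\cite{AGM85}. The third is the
second postulate of Darwiche and Pearl. On orders, it says that two models that
falsify a report keep their relative position. This is a part of conditional
preservation~\cite{Ker99,Lib23}. Natural~\cite{Bou96},
lexicographic~\cite{NPP03} and restrained~\cite{BM06} revision obey all three.
So do Spohn's conditionalization with positive firmness~\cite{Spo88} and, on
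plain formulae, Liberatore's uncontingent and line-down revisions.

A scenario has finitely many states.\footnote{Definition~\ref{scenario}.} Each
state tells which model is currently true. It may also tell anything else: which
scanners are broken, or what the airline remembers having written. At each step,
the next state and the next report are drawn together. The world may change,
reports may be false, and the source may stop reporting.

The probability of a belief is the probability that it is currently true,
conditional on all reports received. The agent is not required to believe what
is probable. Only the converse is tested.

\section{The price of conditional preservation}
\label{price}

A single consequence of the postulates is used. After some reports that each
name one model, and then a report $S$, the agent believes the most recently
named model of $S$.\footnote{Lemma~\ref{recency}.} This is Nadia's conclusion.

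\subsection{Noisy sensors}

In the simplest scenarios, the state evolves by itself and a sensor reports on
it. Every reading has positive probability in every state, and the reading does
not affect the state.

No such scenario, of any finite size, guarantees the beliefs a probability above
$1/(m-1)$.\footnote{Theorem~\ref{sensor}.} Enough irrelevant reports erase the
order in which the earlier ones came. The postulates require that order to
matter forever.

\subsection{Sources that remember}

A state that reacts to the reports can store their order. The question is then
how much has to be stored.

A cheap attempt is to let the probability of a model fade from the time it was
last named. The most recent model of every set is then the most probable one.
But a report that only allows long-forgotten models has to revive them. It can
do so only if the currently probable states almost never produce it. Bounded
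surprise forbids this.

Another attempt is to track a few random models exactly. This keeps surprise
bounded, but only gives the most recent model a small advantage.

Every other attempt does little better. In a scenario of size $b$ and bounded
surprise, the probability of a belief can always be driven under
$700(b+1)^2/m$.\footnote{Theorem~\ref{main}.} No adversary is needed for this.
If the source never stops, it happens infinitely often with probability one,
although the waiting times may be very long.

\subsection{Why memory doubles}

The proof divides the models into groups of about $m/b$ each.

Its first half concerns one group. Suppose that the probabilities of all
sequences can be rescaled, block by block, to lie between two positive
constants. A small state carries little information about a typical model of the
group. A mention of that model can then be inserted in the past while losing
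almost none of the weight of the previous explanations. The mentioned model
becomes the belief, so it must bring some new weight of its own. Repeating the
insertion makes the total grow without limit. The rescaling is therefore
impossible.\footnote{Lemma~\ref{gain}.}

The second half turns this into states. A \emph{core} is, roughly, a set of
states that holds a fixed share of the probability without being fed from
outside. Suspend the reports about one group. If a core leaves only one smaller
core behind, the remaining reports can reset it, and the forbidden rescaling
exists. Every core therefore contains two disjoint smaller
ones.\footnote{Lemma~\ref{double}.} With $b+1$ groups, there are more cores than
states.

\section{Ways out}
\label{ways}

\subsection{Paying the price}

Large scenarios do exist. For lexicographic revision of a linear order, $kn$
variables bring the guarantee arbitrarily close to $k/m$, and $m+n$ variables
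bring it arbitrarily close to one.\footnote{Theorem~\ref{upper}.} The true model
never changes in these scenarios. The least size that guarantees one half is
thus exponential in $n$: it lies between about $2^{n/2}/38$ and $2^n+n$.

\subsection{Dropping the second postulate}

The AGM postulates and the other three postulates of Darwiche and Pearl cost
nothing. An agent obeying all of them is right with probability one in a
scenario of size $n$ and bounded surprise.\footnote{Theorem~\ref{noc2}.}

\subsection{Letting the source improve}

A common justification of lexicographic revision is that later reports are much
more reliable than earlier ones. It works with $n$
variables.\footnote{Theorem~\ref{improve}.} However, the source has to keep
improving forever. Its probabilities change with time, and its surprise is
unbounded.

\section{Natural revision on conditionals}
\label{context}

The bound does not separate natural from lexicographic revision. A weaker test
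does: the believed model is only required to be more probable than each other
model.

Lexicographic revision passes this test with $m$ states. Natural and
uncontingent revision by conditionals need at least $(m-6)!$ states, even with
unbounded surprise.\footnote{Theorem~\ref{natural}.} From a linear order, $m!$
states suffice, since they can store the order of the agent. For these two
revisions, the scenario is essentially as large as the doxastic state. Both
limit their changes to a context computed from that state, and this is where
the cost comes from.

\section{Related work}
\label{related}

\subsection{Liberatore, Natural revision is contingently-conditionalized
revision, 2023}

The question of when a revision is right is taken from this
article~\cite{Lib23}, as is uncontingent revision. Its natural revision by
conditionals coincides with that of Chandler and Booth~\cite{CB20}. It answers
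by principles, and derives conditional preservation from minimal change. The
present article measures what that consequence demands of a source.

\subsection{Friedman and Halpern, Belief revision: a critique, 1999}

Friedman and Halpern ask that postulates come with an explicit account of how
information arises, and remark that one is missing for the approach of Darwiche
and Pearl~\cite{FH99}. They also propose Markov chains as compact descriptions
of such accounts~\cite{FH96}. With Boutilier, they treat unreliable
observations, where success may fail~\cite{BFH98}. These are the closest
frameworks. They use qualitative plausibility in place of probability.
Theorem~\ref{main} shows that, with probabilities and bounded surprise, no
compact Markov account of the second postulate exists.

\subsection{Lin and Kelly, Propositional reasoning that tracks probabilistic
reasoning, 2012}

Lin and Kelly prove that AGM revision cannot track conditioning under their
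conditions on acceptance rules~\cite{LK12}. Their evidence is conditioned on as
true, and their rule has to work for all priors. Here, reports may be false and
the scenario may be tailored to the agent, so that solutions exist and their
size is the issue. Baltieri et al.~\cite{BBCV25} study the general notion of
reading a system as a Bayesian filter for a hidden Markov model.

\subsection{Rabin, Probabilistic automata, 1963}

Rabin shows that automata with positive transitions and an isolated cut-point
only depend on a bounded suffix of their input~\cite{Rab63}.
Theorem~\ref{sensor} is a forgetting result of this kind, with conditioning and
with zero transitions allowed. Israeli and Li prove that bounded time-stamps
need exponentially many labels~\cite{IL93}. That is a deterministic relative of
the problem of storing recency in bounded weights.

\subsection{Bar-Yossef et al., An information statistics approach, 2004}

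The choice of a coordinate about which little is known, and the Hellinger
estimates of Lemma~\ref{info}, come from the lower bounds for set
disjointness~\cite{Raz92,BJKS04}. Braverman and Moitra apply such arguments to
nonnegative matrices~\cite{BM13}. These bounds concern a single cut of the
input. A single cut is not enough here, because the improving source of
Theorem~\ref{improve} has only $m$ states at each time. The gain has to be
accumulated over arbitrarily many cuts.

\section{Conclusions}
\label{conclusions}

Keeping the order among the models that a report denies looks like doing
nothing. Yet it commits an agent to a strong view of its source. If the source
is a fixed finite Markov system of bounded surprise, either it has exponentially
many variables, or the agent sometimes believes what is probably false.

Several questions remain. The best improvement over blind guessing lies between
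about $b/n$ and a constant times $b^2$. It is not proved here that bounded
surprise is necessary when the probabilities do not change with time. The proof
gives no useful bound on how long the improbable belief takes to appear.
Finally, it does not cover scenarios whose transitions carry ranks in place of
probabilities, because Lemma~\ref{perron} fails for them.

\appendix

\section{Agents and scenarios}
\label{a-defs}

The set of models is $W$, with $|W|=m\geq2$. A report is a nonempty subset of
$W$. A \emph{letter} is a report $\{a\}$, written $a$. A \emph{word} is a finite
sequence of letters. If a word $p$ contains a letter of $S$, the last such letter
is $\last(p,S)$.

\begin{definition}
\label{agent}
A \emph{preserving agent} maps each finite sequence of reports $\sigma$ to a
nonempty set $K(\sigma)\subseteq W$ so that:
\begin{enumerate}
\item $K(\sigma A)\subseteq A$;
\item if $K(\sigma)=\{w\}$ and $w\in A$, then $K(\sigma A)=\{w\}$;
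\item if $A\cap B=\emptyset$, then $K(\sigma AB)=K(\sigma B)$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{recency}
For every preserving agent, every sequence $\sigma$ and every word $p$ containing
a letter of $S$, it holds $K(\sigma pS)=\{\last(p,S)\}$.
\end{lemma}

\begin{proof}
The third condition deletes the letters after $w=\last(p,S)$, from the last
backwards. The first makes the belief $\{w\}$ after $w$. The second keeps it
after $S$.
\end{proof}

For a nonnegative row vector $x$, the sum of its entries is $|x|$ and its
restriction to a set of indices $Q$ is $x_Q$.

\begin{definition}
\label{scenario}
A \emph{scenario} consists of $d$ states, each labelled by a model, an initial
probability row vector $\mu$, and a nonnegative $d\times d$ matrix $M_A$ for each
report $A$. The rows of $\sum_AM_A$ sum to at most one. Write $M_\sigma$ for the
product of the matrices of a sequence $\sigma$. The scenario has \emph{bounded
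surprise} if some $\delta>0$ satisfies
$|\mu M_\sigma M_A|\geq\delta|\mu M_\sigma|$ for all $\sigma$ and $A$.
\end{definition}

The entry $M_A(h,h')$ is the probability of moving from $h$ to $h'$ and reporting
$A$. The source \emph{never stops} if the rows of $\sum_AM_A$ sum to one. Write
$|x|_w$ for the sum of the entries of $x$ on the states labelled $w$. The
probability of $w$ after $\sigma$ is
\[
\Pr(w\mid\sigma)=|\mu M_\sigma|_w\,/\,|\mu M_\sigma|.
\]

The proofs work on all vectors that behave like a posterior, including limits.

\begin{definition}
\label{valid}
Fix a scenario of bounded surprise, its constant $\delta$, and $0<\theta\leq1$.
The set $\cO$ comprises the nonnegative row vectors $x$ such that
\begin{equation}
\label{open}
|xM_pM_S|\geq\delta\,|xM_p|
\end{equation}
for all words $p$ and reports $S$. The set $\cV$ comprises the $x\in\cO$ such that
\begin{equation}
\label{confident}
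|xM_pM_S|_{\last(p,S)}\geq\theta\,|xM_pM_S|
\end{equation}
whenever $p$ contains a letter of $S$.
\end{definition}

Both sets are closed convex cones, and both are closed under multiplication by
the matrix of a letter. By (\ref{open}), this multiplication does not turn a
nonzero vector into zero. Every $\mu M_\sigma$ is a nonzero vector of $\cO$. The
aim is to prove $\cV=\{0\}$ when $\theta$ is large enough.

\section{Bounded weights}
\label{a-weights}

All random variables are finite. Entropy $H$, mutual information $I$ and
divergence $\KL$ use natural logarithms. Write
$\rho(\alpha,\beta)=\sum_u(\sqrt{\alpha(u)}-\sqrt{\beta(u)})^2$, whose square
root is a metric. The following standard inequalities are used:
\[
\rho(\alpha,\beta)\leq\KL(\alpha\|\beta)\leq
\sum_u\frac{(\alpha(u)-\beta(u))^2}{\beta(u)}.
\]

\begin{lemma}
\label{info}
Let the pair of bits $(X,S)$ be uniform on $\{00,10,01\}$. Let $T$ be a random
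variable with $I(T;X\mid S)+I(T;S\mid X)\leq\varepsilon\leq1/120$. Draw $X'$ from
the law of $X$ given $T$, independently of $S$ given $T$. Then
$I(T;X)\leq12\varepsilon$ and $\Pr(X'=S=1)\geq1/10$.
\end{lemma}

\begin{proof}
Let $\nu_{00},\nu_{10},\nu_{01}$ be the laws of $T$ given the three values of
$(X,S)$. Their mean $\nu$ is the law of $T$. With
$\bar\nu=(\nu_{00}+\nu_{10})/2$,
\[
I(T;X\mid S)=\tfrac13\big(\KL(\nu_{00}\|\bar\nu)+\KL(\nu_{10}\|\bar\nu)\big)
\geq\tfrac16\,\rho(\nu_{00},\nu_{10}).
\]
The symmetric inequality gives
$\rho(\nu_{00},\nu_{10})+\rho(\nu_{00},\nu_{01})\leq6\varepsilon$.

The mean minimizes the sum of squared deviations. Summing over the values of $T$,
\[
I(T;X,S)\leq\sum\frac{(\nu_{00}-\nu)^2+(\nu_{10}-\nu)^2+(\nu_{01}-\nu)^2}{3\nu}
\leq\sum\frac{(\nu_{10}-\nu_{00})^2+(\nu_{01}-\nu_{00})^2}{3\nu}.
\]
Since $(y-z)^2\leq2(y+z)(\sqrt y-\sqrt z)^2$, this is at most
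$2\rho(\nu_{00},\nu_{10})+2\rho(\nu_{00},\nu_{01})\leq12\varepsilon$. The first
claim follows.

The triangle inequality gives $\rho(\nu_{10},\nu_{01})\leq12\varepsilon$. By the
Cauchy--Schwarz inequality,
\[
\Pr(X'=S=1)=\sum\frac{\nu_{10}\nu_{01}}{9\nu}
\geq\frac19\Big(\sum\sqrt{\nu_{10}\nu_{01}}\Big)^2
\geq\frac{(1-6\varepsilon)^2}9\geq\frac1{10}.\qedhere
\]
\end{proof}

The next lemma says that a few states cannot favour the most recent letter while
the total weight stays bounded.

\begin{lemma}
\label{gain}
Let $0,1,\dots,s$ be distinct models, $s\geq1$. Let $x$ be a nonnegative row
vector, and $B_X$ a nonnegative $d\times d$ matrix for each
$X\subseteq\{1,\dots,s\}$. For a sequence $\omega=(X_1,\dots,X_t,S)$ of such
subsets, let
\[
z(\omega)=xB_{X_1}\cdots B_{X_t}M_{S\cup\{0\}}.
\]
Assume that:
\begin{enumerate}
\item $|z(\omega)|$ lies between two positive constants independent of $t$ and
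$\omega$;
\item $|z(\omega)|_j\geq\theta|z(\omega)|$ whenever some $X_i\cap S=\{j\}$ and
$X_{i+1},\dots,X_t$ are disjoint from $S$.
\end{enumerate}
Then $s<250(4\ln d+1)/\theta$.
\end{lemma}

\begin{proof}
Let $\varepsilon=(4\ln d+1)/s$ and suppose $\varepsilon\leq\theta/250$. Fix $t$.
A path $\pi=(h_0,\dots,h_{t+1})$ has weight
\[
\wt(\omega,\pi)=x(h_0)\prod_{i=1}^tB_{X_i}(h_{i-1},h_i)\cdot
M_{S\cup\{0\}}(h_t,h_{t+1}).
\]
The weights sum to $|z(\omega)|$. Dividing by this sum gives the \emph{posterior}
law of the path. Every random pair $(\omega,\pi)$ of almost surely positive
weight satisfies
\begin{equation}
\label{gibbs}
\E\ln|z(\omega)|+H(\omega)=\E\ln\wt(\omega,\pi)+H(\omega,\pi)+\Delta.
\end{equation}
Here $\Delta$ is the divergence of the law of the pair from its \emph{reference
law}, which keeps the law of $\omega$ and draws $\pi$ from the posterior. The
identity is the definition of $\Delta$, rearranged. Call its left side
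$\Psi(\omega)$.

Random sequences $\omega_0,\dots,\omega_t$ are now built. In $\omega_0$, the set
$S$ contains each element independently with probability $1/3$. Given $S$, the
sets $X_i$ are independent uniform subsets of its complement. Superscripts denote
indicator bits. For each $i$, the $s$ pairs $(X_i^j,S^j)$ are independent and
uniform on $\{00,10,01\}$. Let $\kappa$ be the mutual information within one
pair. The sequence $\omega_i$ is obtained from $\omega_{i-1}$ by replacing $X_i$
only.

\medskip\noindent\emph{Choosing a coordinate.}
Draw $\pi$ from the posterior given $\omega_{i-1}$, so that $\Delta=0$. Write
$X=X_i$, $J=(h_{i-1},h_i)$ and $T_j=(J,X^{<j},S^{>j})$. The pair $(X,S)$ still has
its original law. By the independence of its coordinates,
\[
I(T_j;X^j\mid S^j)\leq I(J;X^j\mid X^{<j},S),\qquad
I(T_j;S^j\mid X^j)\leq I(J;S^j\mid S^{>j},X).
\]
By the chain rule, each right side sums over $j$ to at most $H(J)\leq2\ln d$. Let
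$a_j$ be the probability that $h_{t+1}$ is labelled $j$. These sum to at most one.
Some $j$ therefore satisfies
\[
I(T_j;X^j\mid S^j)+I(T_j;S^j\mid X^j)+a_j\leq\varepsilon.
\]
Fix this $j$ and write $T=T_j$.

\medskip\noindent\emph{Replacing the set.}
Draw $X'$ from the law of $X$ given $T$, independently of everything else given
$T$. Let $\omega_i$ be $\omega_{i-1}$ with $X'$ in place of $X$, and keep the path
$\pi$. The pair $(X',T)$ has the law of $(X,T)$. Hence $X'$ agrees with $X$ below
$j$ and is disjoint from $S$ above $j$, so that $X'\cap S\subseteq\{j\}$. The three
terms on the right of (\ref{gibbs}) change as follows.

The expected logarithm of the weight is unchanged, and the weight remains
positive. Only the factor $B_X(J)$ is replaced, and $(X',J)$ has the law of
$(X,J)$.

For the entropy, let $Y$ consist of $\pi$, $X^{<j}$ and all of $\omega_{i-1}$
other than $X$. It determines $T$ and $S^j$. Using Lemma~\ref{info},
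\begin{align*}
H(\omega_i,\pi)-H(\omega_{i-1},\pi)&=H(X'\mid Y)-H(X\mid Y)\\
&\geq H(X\mid T)-H(X\mid T,S^j)\\
&\geq I(X^j;S^j\mid T)\\
&\geq\kappa-I(T;X^j)\geq\kappa-12\varepsilon.
\end{align*}

For the divergence, consider the event that $j\in X'\cap S$ and $h_{t+1}$ is
labelled $j$. Its probability is at most $a_j\leq\varepsilon$. By
Lemma~\ref{info}, $j\in X'\cap S$ has probability at least $1/10$. The later sets
are still disjoint from $S$, so the second assumption applies. The event thus has
probability at least $\theta/10\geq25\varepsilon$ under the reference law.
Restricting the sum in $\rho$ to this event and using the triangle inequality,
$\Delta\geq(5\sqrt\varepsilon-\sqrt\varepsilon)^2=16\varepsilon$.

Altogether, $\Psi(\omega_i)\geq\Psi(\omega_{i-1})+\kappa+4\varepsilon$.

\medskip\noindent\emph{Adding up.}
For $l\neq j$, the pair $(X'^{\,l},S^l)$ has its original law. The bit
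$X'^{\,j}$ has its original law as well. Subadditivity gives
$H(X'\mid S)\leq H(X\mid S)+\kappa$, and later steps do not affect $(X',S)$. The
sets of $\omega_0$ are independent given $S$, so
$H(\omega_t)\leq H(\omega_0)+t\kappa$. Therefore
\[
\E\ln|z(\omega_t)|\geq\E\ln|z(\omega_0)|+4\varepsilon t.
\]
For large $t$, this contradicts the first assumption.
\end{proof}

\section{Cores}\label{a-cores}

Let $U\subseteq W$ be a set of letters, possibly empty. A \emph{$U$-edge} goes
from $h$ to $h'$ if $M_a(h,h')>0$ for some $a\in U$. A \emph{$U$-mixture} is a
finite nonnegative combination of the matrices of words over $U$, the empty word
included. The support of a cone is the union of the supports of its vectors.

\begin{definition}
A \emph{$U$-cone} is a nonzero closed convex cone $\cC\subseteq\cV$ such that
$\cC M_a\subseteq\cC$ for all $a\in U$. It is \emph{thin} if it contains no
$U$-cone of smaller support. A set $Q\subseteq\supp(\cC)$ is a \emph{$U$-core} of
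$\cC$ if:
\begin{enumerate}
\item no $U$-edge enters $Q$ from $\supp(\cC)\setminus Q$;
\item some $\eta>0$ satisfies $|x_Q|\geq\eta|x|$ for all $x\in\cC$.
\end{enumerate}
A \emph{root} of $\cC$ is a strongly connected component of the $U$-edges that is
contained in $\supp(\cC)$ and satisfies the first condition.
\end{definition}

Every $U$-cone contains a thin one. It also contains a vector that is positive on
its whole support. Hence no $U$-edge leaves the support, and every state of the
support is reachable from a root. Cores are nonempty.

The next proof uses the Perron--Frobenius theorem in the following
form~\cite{Sen81}. If a nonnegative matrix $L$ is irreducible, has positive
diagonal and has spectral radius $\lambda$, then $L^i/\lambda^i$ converges to a
positive matrix of rank one.

\begin{lemma}
\label{perron}
Let $\cC$ be a thin $U$-cone with support $G$.
\begin{enumerate}
\item Every root of $\cC$ is a $U$-core of $\cC$.
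\item Some sequence of $U$-mixtures, restricted to $G$, converges to a matrix
$\Pi$ of the following form. Its rows outside the roots are zero. Its rows in a
root $Y$ are positive multiples of one vector $v^Y$. This vector is positive on
$Y$, is supported on the states reachable from $Y$, and depends only on $U$ and
$Y$.
\end{enumerate}
In particular, if $x\in\cC$ is nonzero, then $x\Pi$ is in $\cC$ and is a
combination of all the $v^Y$ with positive coefficients.
\end{lemma}

\begin{proof}
Let $Y$ be a root. The vectors of $\cC$ that vanish on $Y$ form a closed convex
cone. It is invariant under $U$, since no edge enters $Y$. Its support is smaller
than $G$, so it is $\{0\}$. The function $|x_Y|$ is therefore positive on the
compact set $\{x\in\cC:|x|=1\}$. This proves the first claim.

Let $L$ be the identity plus $\sum_{a\in U}M_a$, restricted to $G$. The block of
$L$ on each component is irreducible with positive diagonal. Take $x\in\cC$
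positive on $G$. For a root $Y$ with block $L_Y$, it holds
$(xL^i)_Y=x_YL_Y^i$. By the first claim, the norm of this vector is within a
constant factor of $|xL^i|$. All roots thus have the same spectral radius
$\lambda$, and $L^i/\lambda^i$ is bounded.

Let $Y'$ be any other component. It is reachable from a root $Y$. Consider the
paths of length $i$ that loop in $Y$, follow a fixed route to $Y'$, and loop
there. If $Y'$ had spectral radius at least $\lambda$, each time of leaving $Y$
would contribute at least a constant times $\lambda^i$. The total would be at
least of order $i\lambda^i$, against boundedness.

Listing the roots first, $L$ has blocks $L_1,L_2,L_3$, where $L_1$ is block
diagonal and $L_3$ has spectral radius less than $\lambda$. Therefore
\[
\frac1{\lambda^i}\begin{pmatrix}L_1&L_2\\0&L_3\end{pmatrix}^{i}
\longrightarrow
\Pi=\begin{pmatrix}\Pi_1&\Pi_1L_2(\lambda-L_3)^{-1}\\0&0\end{pmatrix},
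\]
where $\Pi_1$ has one positive block of rank one for each root. Define $v^Y$ as
any row of $\Pi$ in $Y$, normalized. It is the limit of the normalized rows of
$L^i$ in $Y$. These only involve the states reachable from $Y$, and do not depend
on $\cC$.
\end{proof}

The two halves of the argument meet in the next lemma.

\begin{lemma}
\label{double}
Let $R=\{0,1,\dots,s\}$ be a set of models disjoint from $U$, with
$s\geq250(4\ln d+1)/\theta$. Every $(U\cup R)$-core contains two disjoint
$U$-cores, possibly of different cones.
\end{lemma}

\begin{proof}
Let $Q$ be a $(U\cup R)$-core of $\cC$, with constant $\eta$. No edge enters $Q$.
For $x\in\cC$ and a $(U\cup R)$-mixture $N$, the vector $(xN)_Q$ therefore depends
on $x$ only through $x_Q$.

The support of a thin $U$-cone contained in $\cC$ meets $Q$. Some of its roots
then reach $Q$. Such roots lie inside $Q$, since no edge enters $Q$. They are
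$U$-cores by Lemma~\ref{perron}, and distinct components are disjoint. The claim
thus holds unless all thin $U$-cones in $\cC$ have one and the same root $Y$ that
reaches $Q$. Assume this, and let $v=(v^Y)_Q$, which is nonzero.

\medskip\noindent\emph{The core can be reset.}
Let $y\in\cC$ be nonzero. The closure of the set of all $yN$, with $N$ a
$U$-mixture, is a $U$-cone. Take a thin $U$-cone in it and a nonzero vector $x$ of
that cone. By Lemma~\ref{perron}, $(x\Pi)_Q$ is a positive multiple of $v$. Two
things follow. The set
\[
D=\{x\in\cC:x_Q=v\}
\]
is nonempty, and there are $U$-mixtures $N_i$ with $(yN_i)_Q\to v$.

\medskip\noindent\emph{Resetting bounds the weights.}
The set $D$ is convex, and its vectors have norm between $|v|$ and $|v|/\eta$. Fix
$\bar x\in D$ whose support contains the supports of all the others. For
$X\subseteq\{1,\dots,s\}$, let $p_X$ be the word listing $X$ in increasing order.
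The vector $y=\bar xM_{p_X}$ is nonzero and is in $\cC$. Choose $N_i$ for it as
above.

The vectors $\bar xM_{p_X}N_i$ are in $\cC$ and their restrictions to $Q$ converge,
so they are bounded. The rows of $M_{p_X}N_i$ in the support of $\bar x$ are then
bounded too. Pass to a subsequence on which they converge. Let $B_X$ have these
limits as rows, and zero rows elsewhere. For every $x\in D$,
\begin{equation}
\label{limit}
xB_X=\lim_i\,xM_{p_X}N_i\in D,
\end{equation}
because $\cC$ is closed and $x_Q=\bar x_Q$.

\medskip\noindent\emph{Contradiction.}
By (\ref{limit}), every $u=\bar xB_{X_1}\cdots B_{X_t}$ is in $D$. By
(\ref{open}), $|uM_{S\cup\{0\}}|$ lies between $\delta|v|$ and $|v|/\eta$. This is
the first assumption of Lemma~\ref{gain}.

By (\ref{limit}) and induction on $t$, the vector $u$ is in the closed convex cone
generated by the vectors $\bar xM_p$, where $p$ is $p_{X_1}\cdots p_{X_t}$ with
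letters of $U$ inserted. If $X_i\cap S=\{j\}$ and the later sets miss $S$, then
$\last(p,S\cup\{0\})=j$ for all these words. Inequality (\ref{confident}) holds for
each generator with the same $j$, and passes to combinations and limits. This is
the second assumption of Lemma~\ref{gain}. Its conclusion contradicts the choice
of $s$.
\end{proof}

\section{Improbable beliefs}
\label{a-main}

The absence of valid vectors produces actual failures, after every history.

\begin{lemma}
\label{compact}
If $\cV=\{0\}$, there is an $\ell$ with the following property. Every sequence
$\sigma$ has a continuation $\tau$ of at most $\ell$ reports such that every
preserving agent has $K(\sigma\tau)=\{w\}$ for a model $w$ with
$\Pr(w\mid\sigma\tau)<\theta$. If the source never stops, then with probability one
the agent holds such a belief infinitely often.
\end{lemma}

\begin{proof}
Each vector of the compact set $\{x\in\cO:|x|=1\}$ violates (\ref{confident}) for
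some pair $(p,S)$. Violation is an open condition, so finitely many pairs suffice.
Let $\ell$ be the greatest length of their sequences $pS$. Given $\sigma$, choose a
pair violated by the normalized vector $\mu M_\sigma$, and let $\tau=pS$.
Lemma~\ref{recency} gives the first claim. After every history, its continuation
$\tau$ has probability at least $\delta^\ell$ of coming next. This gives the
second.
\end{proof}

\begin{theorem}
\label{main}
Let a scenario of bounded surprise on $m$ models have at most $2^b$ states, where
$b$ is a nonnegative integer. Every sequence of reports has a continuation, of
length bounded in terms of the scenario alone, after which every preserving agent
believes a single model of probability less than
\[
\theta=\frac{700\,(b+1)^2}m.
\]
If the source never stops, this happens infinitely often with probability one.
\end{theorem}

\begin{proof}
If $\theta>1$, any letter is such a continuation. Let $\theta\leq1$ and
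$s=\lceil250(4\ln d+1)/\theta\rceil$. Since $1000\ln2<694$,
\[
s+1\leq\frac{694b+252}\theta\leq\frac{700(b+1)}\theta=\frac m{b+1}.
\]
There are thus $b+1$ disjoint groups of $s+1$ models. Let $U_k$ be the union of the
first $k$ groups. Every $U_0$-core is nonempty. By Lemma~\ref{double} and
induction, every $U_k$-core has at least $2^k$ states. If $\cV$ were nonzero, its
support would be a $U_{b+1}$-core, with more states than the scenario. Hence
$\cV=\{0\}$, and Lemma~\ref{compact} applies.
\end{proof}

In particular, beliefs that always have probability at least $1/2$ require
$b+1>\sqrt{m/1400}>2^{n/2}/38$. When the reports do not affect the state, no size
is enough.

\begin{theorem}
\label{sensor}
Let $M_A(h,h')=g(h,h')\,e(h',A)$, where $g$ is a stochastic matrix and each
$e(h',\cdot)$ is a strictly positive distribution on the reports. The conclusions
of Lemma~\ref{compact} hold for every $\theta$ with $1/(m-1)<\theta\leq1$.
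\end{theorem}

\begin{proof}
The scenario has bounded surprise, and all nonempty sets of letters have the same
edges. Suppose $\cV\neq\{0\}$. Take a thin $W$-cone $\cC$ and a letter $u$. Every
$\{u\}$-cone in $\cC$ has a support that is closed under edges and, by
Lemma~\ref{perron}, meets every root. Hence $\cC$ is also thin as a $\{u\}$-cone.
Let $\Pi$ and $v^Y$ be given by Lemma~\ref{perron} for $U=\{u\}$, and restrict all
matrices to the support of $\cC$ when multiplying by $\Pi$.

For a letter $a$, the vector $v^YM_a$ is supported on states reachable from $Y$.
These include no other root, so $v^YM_a\Pi$ is a multiple of $v^Y$. The matrices
$M_a\Pi$ therefore commute on the span of the $v^Y$. For a nonzero $x\in\cC$, the
vector
\[
y=x\Pi\prod_{a\neq u}(M_a\Pi)
\]
is a nonzero vector of $\cC$ that does not depend on the order of the factors.

Let $S=W\setminus\{u\}$ and $a\in S$. Placing the factor of $a$ last shows that $y$
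is a limit of nonnegative combinations of vectors $xM_p$ with $\last(p,S)=a$. Hence
$|yM_S|_a\geq\theta|yM_S|>0$ for each of the $m-1$ models $a$, which is impossible.
\end{proof}

\section{Probable beliefs}
\label{a-upper}

Lexicographic revision by $A$ moves the models of $A$ ahead of all others, and
keeps the order within the two parts.

\begin{theorem}
\label{upper}
Let $1\leq k\leq m$ and $\theta<k/m$. For lexicographic revision from a linear
order, some scenario of bounded surprise with at most $\min(m^k,m2^{m-1})$ states
always gives the belief probability at least $\theta$.
\end{theorem}

\begin{proof}
The states are the pairs $(w,T)$ with $w\notin T\subseteq W$ and $|T|<k$. Their
label is $w$. Fix $\lambda>0$. For a linear order $C$, let $x^C(w,T)$ be
$\lambda^{|T|}$ if $w$ precedes all of $T$, and zero otherwise. The initial vector
is proportional to that of the initial order. The nonzero transitions are
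\[
\begin{array}{ll}
M_A\big((w,T\cap A),(w,T)\big)=c\,\lambda^{|T\setminus A|}&\mbox{if }w\in A,\\[2pt]
M_A\big((w,T),(w,T)\big)=c&\mbox{if }w\notin A\mbox{ and }T\cap A=\emptyset.
\end{array}
\]
The constant $c>0$ is small enough to make the row sums at most one.

If $C'$ is the revised order, then $x^CM_A=c\,x^{C'}$. All $x^C$ have the same
norm, so every report comes next with probability $c$. As $\lambda$ grows, the share
of the first model tends to
$\binom{m-1}{k-1}/\sum_{i<m}\binom i{k-1}=k/m$.
\end{proof}

\begin{theorem}
\label{noc2}
Some agent satisfies the AGM postulates and the first, third and fourth postulates
of Darwiche and Pearl, and has beliefs of probability one in a scenario of bounded
surprise with $m$ states.
\end{theorem}

\begin{proof}
Fix a linear order. The epistemic state is a model $w$, whose order is $w$ followed
by the other models in the fixed order. Revising by $A$ moves to the first model of
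$A$ in that order. This is an AGM revision. If $w\in A$, nothing changes. Otherwise,
$A$ is sorted by the fixed order before and after, and no model outside $A$
overtakes a model of $A$. These are the three postulates. The scenario draws
reports uniformly, and changes its true model as the agent changes its state.
\end{proof}

The last construction is the usual one, included for comparison.

\begin{theorem}
\label{improve}
If the matrices may depend on time and surprise may be unbounded, $m$ states keep
the beliefs of lexicographic revision from a linear order at probability at least
$1-\varepsilon$, for every $0<\varepsilon<1$.
\end{theorem}

\begin{proof}
The state is the true model, which never changes. Initially, each model has
$\varepsilon$ times the probability of its predecessor. At time $t$, all true
reports are equally likely, and each false one is $\varepsilon q_t$ times as likely.
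Here $q_t>0$ is the least probability a model can have after $t-1$ reports. The
normalizing constant is the same for all models. By induction, each model always
has at most $\varepsilon$ times the probability of its predecessor in the revised
order.
\end{proof}

\section{Natural and uncontingent revision}
\label{a-natural}

In this appendix, reports are conditionals $P>A$ with $P\wedge A$ consistent. On a
linear order, natural revision takes the models of $P\wedge\neg A$ that precede the
first model of $P\wedge A$, and moves them just behind it, in their order.
Uncontingent revision does the same with the last model of $P\wedge A$.
Lexicographic revision revises by $P\rightarrow A$~\cite{Lib23}.

A scenario \emph{favours} a revision if the first model of the revised order is
always strictly more probable than each other model.

\begin{theorem}
\label{natural}
Let $m\geq8$ and let the initial order be linear. Some scenario with $m$ states
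favours lexicographic revision. The least number of states that favours natural
revision by conditionals is between $(m-6)!$ and $m!$. The same holds for
uncontingent revision.
\end{theorem}

\begin{proof}
For lexicographic revision, the states are the models, and $\mu$ is positive and
decreasing along the initial order. The entry $(w,w')$ for $P>A$ is a constant times
$[w=w']+[w'\models P\rightarrow A]$. Up to normalization, the report adds one to
the probability of each model of $P\rightarrow A$. This sorts the probabilities
lexicographically.

For the other two revisions, $m!$ states suffice: store the order, label it with its
first model, and draw the reports uniformly.

For the lower bound, let $\drop(F,a)$ be the conditional $(F\cup\{a\})>\{a\}$, with
$a\notin F$. Both revisions move the models of $F$ that precede $a$ just behind $a$.
Applying $\drop(W\setminus Y,a)$ for every $a\in Y$ \emph{raises} $Y$ to the front,
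keeping the order inside and outside $Y$.

Reserve six models and call the others \emph{data}. A pair $(x',x'')$ of reserved
models holds true if $x'$ precedes $x''$. Negation reads the pair backwards. A
constant is set by raising one of its models. Two more operations are available.
\begin{itemize}
\item For distinct data $a$ and $b$, raise $\{x',x''\}$ and apply $\drop(\{x'\},a)$
and $\drop(\{x''\},b)$. The pair now tells whether $a$ precedes $b$.
\item For disjoint pairs $x$ and $z$, raise $\{z',z''\}$ and apply
$\drop(\{z',z''\},x'')$ and $\drop(\{x'\},z')$. If $x$ was false, $x'$ is behind
both $z'$ and $z''$. Otherwise it is just behind $z'$. Hence $(x',z'')$ holds the
conjunction of $x$ and $z$, and $x''$ and $z'$ can be reused.
\end{itemize}
Neither operation changes the order of the data or the value of another pair. Three
pairs thus evaluate every disjunctive normal form over comparisons of data: one
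holds the disjunction so far, one the current conjunction and one the current
comparison. A final report $\{y',y''\}$ on the resulting pair makes $y'$ or $y''$
believed, according to its value.

Each of the $(m-6)!$ orders of the data is produced by some sequence $\sigma$. For
every set of these orders, some continuation $\tau$ makes
$|\mu M_\sigma M_\tau|_{y'}-|\mu M_\sigma M_\tau|_{y''}$ positive on the set and
negative outside it. This is a linear function of $\mu M_\sigma$. These $(m-6)!$
vectors are therefore linearly independent: given a nontrivial linear relation,
take the set of orders with a positive coefficient. The number of states is at
least $(m-6)!$.
\end{proof}

\begin{thebibliography}{BBCV25}

\bibitem[AGM85]{AGM85} C.~E. Alchourr\'on, P.~G\"ardenfors, and D.~Makinson. On the
logic of theory change: Partial meet contraction and revision functions.
\emph{Journal of Symbolic Logic}, 50:510--530, 1985.

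\bibitem[BBCV25]{BBCV25} M.~Baltieri, M.~Biehl, M.~Capucci, and N.~Virgo. A
Bayesian interpretation of the internal model principle. arXiv:2503.00511, 2025.

\bibitem[BFH98]{BFH98} C.~Boutilier, N.~Friedman, and J.~Y. Halpern. Belief
revision with unreliable observations. In \emph{Proceedings of AAAI'98}, 1998.

\bibitem[BJKS04]{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar.
An information statistics approach to data stream and communication complexity.
\emph{Journal of Computer and System Sciences}, 68:702--732, 2004.

\bibitem[BM06]{BM06} R.~Booth and T.~Meyer. Admissible and restrained revision.
\emph{Journal of Artificial Intelligence Research}, 26:127--151, 2006.

\bibitem[BM13]{BM13} M.~Braverman and A.~Moitra. An information complexity approach
to extended formulations. In \emph{Proceedings of STOC'13}, 2013.

\bibitem[Bou96]{Bou96} C.~Boutilier. Iterated revision and minimal change of
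conditional beliefs. \emph{Journal of Philosophical Logic}, 25:263--305, 1996.

\bibitem[CB20]{CB20} J.~Chandler and R.~Booth. Revision by conditionals: From hook
to arrow. In \emph{Proceedings of KR 2020}, pages 233--242, 2020.

\bibitem[DP97]{DP97} A.~Darwiche and J.~Pearl. On the logic of iterated belief
revision. \emph{Artificial Intelligence}, 89:1--29, 1997.

\bibitem[FH96]{FH96} N.~Friedman and J.~Y. Halpern. A qualitative Markov assumption
and its implications for belief change. In \emph{Proceedings of UAI'96}, 1996.

\bibitem[FH99]{FH99} N.~Friedman and J.~Y. Halpern. Belief revision: A critique.
\emph{Journal of Logic, Language and Information}, 8:401--420, 1999.

\bibitem[IL93]{IL93} A.~Israeli and M.~Li. Bounded time-stamps. \emph{Distributed
Computing}, 6:205--209, 1993.

\bibitem[Ker99]{Ker99} G.~Kern-Isberner. Postulates for conditional belief
revision. In \emph{Proceedings of IJCAI'99}, pages 186--191, 1999.

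\bibitem[Lib23]{Lib23} P.~Liberatore. Natural revision is
contingently-conditionalized revision. arXiv:2309.12655, 2023.

\bibitem[LK12]{LK12} H.~Lin and K.~T. Kelly. Propositional reasoning that tracks
probabilistic reasoning. \emph{Journal of Philosophical Logic}, 41:957--981, 2012.

\bibitem[NPP03]{NPP03} A.~C. Nayak, M.~Pagnucco, and P.~Peppas. Dynamic belief
revision operators. \emph{Artificial Intelligence}, 146:193--228, 2003.

\bibitem[Rab63]{Rab63} M.~O. Rabin. Probabilistic automata. \emph{Information and
Control}, 6:230--245, 1963.

\bibitem[Raz92]{Raz92} A.~A. Razborov. On the distributional complexity of
disjointness. \emph{Theoretical Computer Science}, 106:385--390, 1992.

\bibitem[Sen81]{Sen81} E.~Seneta. \emph{Non-negative Matrices and Markov Chains}.
Springer, second edition, 1981.

\bibitem[Spo88]{Spo88} W.~Spohn. Ordinal conditional functions: A dynamic theory of
epistemic states. In \emph{Causation in Decision, Belief Change, and Statistics},
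pages 105--134. Kluwer, 1988.

\end{thebibliography}
\end{document}
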